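# Horizon-Independent Duality Gap Bounds for Linear Systems with Symmetric Amplitude Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies maximization of an indefinite quadratic cost over a bounded set of trajectories of a time-varying linear system, defined by symmetric amplitude constraints on states and inputs. Upper bounds are obtained from polynomial system invariants with sum-of-squares certificates. It is proven that, if each time step involves at most $N$ real variables, invariants of degree $O(N^9\epsilon^{-4}\log(N/\epsilon))$ determine the maximum to within $\epsilon$ times the range of the cost. The degree does not depend on the horizon, the number of constraints, or the system matrices. No stability, controllability or discounting is assumed. A similar statement, without the certificates, holds for Lipschitz costs. In the quadratic case the degree must grow at least linearly with $N$, and the range of the cost cannot be replaced by its maximum.

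The proof rests on two facts about trajectory sets. The first is a version of John's ellipsoid theorem which holds at all time steps at once. The second is that a bounded random trajectory which violates each individual constraint with sufficiently small probability is close, on average, to one which violates none. The required probability does not depend on the number of constraints.

## 1. Introduction

A performance bound for a dynamical system is usually proven by exhibiting a *system invariant*, a function of the state whose increments account for the running cost. Megretski [10] proposed to model systems by linear equations and amplitude constraints, and to search for invariants by relaxing non-convex quadratic programs. In support of this he showed that the standard relaxation of a program with $n>60$ amplitude constraints loses a factor of at most $2\log n$ (see also [12]). He left open whether an invariant of a searchable form can be found whenever some invariant exists.

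In a dynamical system $n$ grows with the horizon, and the logarithmic bound deteriorates. The loss can be reduced by using polynomial invariants with sum-of-squares certificates [8, 14]. The question is then whether one degree is good enough for all horizons and all systems of a given dimension. Approximating the value function by a polynomial at each step does not answer it. The value function can oscillate by an amount comparable with the total cost, and the approximation errors accumulate.

This paper gives a positive answer for linear systems with analog signals and symmetric amplitude constraints. The degree is polynomial in the dimension and in the inverse accuracy. As in the work of Nesterov [13] and Ye [17], accuracy is measured against the range of the cost.

Convergence rates for sum-of-squares relaxations are known for optimal control [6, 16] and for sparse polynomial optimization [7]. They apply to more general nonlinear problems, but their constants depend on the instance, for example through the discount factor, the regularity of the value function, or the number of blocks. Bienstock and Muñoz [2] construct linear programs of linear size for problems of bounded treewidth. They allow an error in every constraint, and in a state equation such errors can accumulate. Second moment relaxations of non-convex linear-quadratic control are studied in [5]. To my knowledge, no earlier degree bound for arbitrary accuracy is uniform in both the horizon and the system matrices.

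Several tools are adapted from elsewhere. Smoothing by a polynomial kernel on a sphere is the method of Reznick [15] and of Fang and Fawzi [4]. Lemma 3.1 is a time-varying form of the estimate of an impulse response by Hankel singular values [3]. Section 3.3 uses the Calderón–Zygmund decomposition and the random dyadic lattices of [11].

Section 2 defines the relaxations and states the results. Section 3 proves the two theorems on trajectory sets. Section 4 derives the duality gap bounds and gives counterexamples to stronger statements.

### Notation and Terminology

The prime denotes transposition, and a vector $f$ is identified with the linear form $f'z$. The symbol $|\cdot|$ stands for the Euclidean length of a vector or the Lebesgue measure of a set. The standard basis vectors are $e_i$. Expectation and probability are written $\mathbf E$ and $\mathbf P$.

## 2. The Duality Gap of System Invariants

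This section describes the optimization problem, its relaxations, and the main results.

### 2.1. Systems and Invariants

**2.1.1. Trajectories.** Let $z=(z_1,\dots,z_T)$, where each vector $z_t$ has at most $N$ real components. The solutions of

$$F_tz_t=E_{t+1}z_{t+1},\qquad t=1,\dots,T-1, \tag{1}$$

where $E_t,F_t$ are given matrices, are called *trajectories*. They form a linear space $\mathbf B$.

There are $n$ amplitude constraints. The $k$-th is attached to step $t(k)$, where $t(1)\le\dots\le t(n)$, and has the form

$$|z[k]|\le1,\qquad z[k]=a_k'z_{t(k)}. \tag{2}$$

Let $\mathbf K$ be the set of trajectories satisfying (2). *It is assumed throughout that $\mathbf K$ is bounded and $\mathbf B\ne\{0\}$.* Thus $\mathbf K$ is the unit ball of the norm $\|z\|=\max_k|z[k]|$ on $\mathbf B$.

The set $K_t=\{z_t:z\in\mathbf K\}$ is the unit ball of a norm $\|\cdot\|_t$ on its linear span $Y_t$. For a linear form $f$ put $\|f\|_t^*=\max_{K_t}f$.

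The cost is

$$J(z)=\sum_{t=1}^T\sigma_t(z_t),$$

where $\sigma_t$ are arbitrary quadratic forms. Its maximum and minimum on $\mathbf K$ are denoted by $J_+$ and $J_-$. Note that $J_-\le0\le J_+$.

**Example 2.1.** *A system $x_{t+1}=A_tx_t+B_tv_t$ with constraints $|c'x_t+d'v_t|\le1$ has this form, with $z_t=(x_t,v_t)$. A zero initial state is imposed by omitting $x_1$. Linear terms in the cost are absorbed by multiplying them by one more constant state ranging over $[-1,1]$.*

**Example 2.2.** *Let $Q$ be a symmetric $n$-by-$n$ matrix with zero diagonal, whose blocks $(Q_{ij})_{i\ge t>j}$ have rank at most $d$. The extrema of $v'Qv$ on $\{-1,1\}^n$ and on $[-1,1]^n$ coincide. The vector $x_t=(\sum_{j<t}Q_{ij}v_j)_{i\ge t}$ ranges over a space of dimension at most $d$ and can serve as a state. Hence this MAX-CUT problem has the above form with $N=d+1$.*

**2.1.2. Polynomial Invariants.** Fix an integer $r\ge1$. Let $\mathbf M_t$ be the cone of polynomials

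$$s_0(z)+\sum_{k:\,t(k)=t}\bigl(1-(a_k'z)^2\bigr)s_k(z),$$

where $s_0$ and $s_k$ are sums of squares of degree at most $2r$ and $2r-2$ respectively. An *invariant of order $r$* is a sequence of polynomials $V_t$ of degree at most $2r$, with $V_0=V_T=0$, together with numbers $\gamma_t$ such that

$$\gamma_t-\sigma_t(z)-V_t(F_tz)+V_{t-1}(E_tz)\in\mathbf M_t,\qquad t=1,\dots,T. \tag{3}$$

Summation along a trajectory gives $J_+\le\sum\gamma_t$. Let $\hat J_r$ be the infimum of $\sum\gamma_t$ subject to (3). This is a semidefinite program. For $r=1$ it is the usual search for a quadratic invariant.

### 2.2. Main Results

For $0<\epsilon\le1/2$, formula (13) below defines an integer $r(N,\epsilon)$ such that

$$r(N,\epsilon)\le C\,N^9\epsilon^{-4}\log(N/\epsilon),$$

where $C$ is an absolute constant.

**Theorem 2.3.** *For every system (1), (2) with bounded $\mathbf K$, every quadratic cost, and every $r\ge r(N,\epsilon)$,*

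$$J_+\le\hat J_r\le J_++\epsilon\,(J_+-J_-).$$

*In particular, $\hat J_r\le(1+\epsilon)J_+$ if the cost is non-negative on $\mathbf K$.*

For $r=r(N,\epsilon)$ program (3) has size $(T+n)(N/\epsilon)^{O(N)}$. In Example 2.2 the size is $n\,((d+1)/\epsilon)^{O(d+1)}$.

If the inequality is only required along admissible trajectories, which is how invariants are defined in [10], the cost need not be quadratic.

**Theorem 2.4.** *For a system (1), (2) with bounded $\mathbf K$, let $g_t:K_t\to\mathbf R$ be $L_t$-Lipschitz with respect to $\|\cdot\|_t$. There exist polynomials $V_t$ of degree at most $2r(N,\epsilon)$, with $V_0=V_T=0$, and numbers $\gamma_t$ such that*

$$g_t(z)+V_t(F_tz)-V_{t-1}(E_tz)\le\gamma_t\quad\forall\,z\in K_t,$$

$$\sum_t\gamma_t\le\max_{z\in\mathbf K}\sum_tg_t(z_t)+\epsilon\sum_tL_t .$$

Suppose next that $E_t=E$, $F_t=F$, $\sigma_t=\sigma$ and the constraints do not depend on $t$, so that $\mathbf M_t=\mathbf M$. By subadditivity, the extreme average costs $\gamma_\pm=\lim_{T\to\infty}J_\pm/T$ exist.

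**Corollary 2.5.** *Assume that the system is time invariant and that the constraints of one step define a bounded polytope. For every $\gamma>\gamma_++\epsilon(\gamma_+-\gamma_-)$ there is a single polynomial $V$ of degree at most $2r$, where $r=r(N,\epsilon)$, such that*

$$\gamma-\sigma(z)-V(Fz)+V(Ez)\in\mathbf M .$$

A bounded invariant of any form can only certify an average cost $\gamma_0\ge\gamma_+$. Thus, up to the stated margin, it can always be replaced by a polynomial invariant of a degree known in advance.

### 2.3. Relaxed Trajectories

**2.3.1. Duality.** Let $\mathcal L_t$ be linear functionals on the polynomials of degree at most $2r$ in the variables of step $t$. Call the family *consistent* if $\mathcal L_t\ge0$ on $\mathbf M_t$ and

$$\mathcal L_t\,p(F_tz)=\mathcal L_{t+1}\,p(E_{t+1}z)\quad\text{whenever }\deg p\le2r. \tag{4}$$

The mass $\ell=\mathcal L_t1\ge0$ is then independent of $t$. A consistent family of mass 1 is a *relaxed trajectory of order $r$*.

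**Lemma 2.6.** *For a consistent family and any $j\le2r$ linear forms,*

$$|\mathcal L_t(f_1\cdots f_j)|\le\ell\,3^j\,\|f_1\|_t^*\cdots\|f_j\|_t^* .$$

*In particular, $\mathcal L_tp$ depends only on the restriction of $p$ to $Y_t$.*

*Proof.* Let $1\le i\le r$. The function $f\mapsto\mathcal L_s(f^{2i})$ is convex, since its second derivative in direction $h$ is a positive multiple of $\mathcal L_s((f^{i-1}h)^2)$. Hence $\nu_s(f)=\mathcal L_s(f^{2i})^{1/2i}$ is a seminorm. The identity $1-u^{2i}=(1-u^2)(1+u^2+\dots+u^{2i-2})$ gives $\nu_{t(k)}(a_k)\le\ell^{1/2i}$.

By linear programming duality there are numbers $h_k$ with $\sum|h_k|=\|f\|_t^*$, and vectors $p_s$ with $p_0=p_T=0$, such that

$$\sum_{k:\,t(k)=s}h_ka_k+F_s'p_s-E_s'p_{s-1}=\begin{cases}f,&s=t,\\0,&s\ne t.\end{cases}$$

By (4), $\nu_s(F_s'p_s)=\nu_{s+1}(E_{s+1}'p_s)$. Applying the triangle inequality step by step, from both ends towards $t$, yields $\nu_t(f)\le\ell^{1/2i}\|f\|_t^*$.

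Thus $|\mathcal L_t(f^j)|\le\ell(\|f\|_t^*)^j$ for even $j\le2r$. The Cauchy–Schwarz inequality extends this to odd $j$. For independent random signs $\pi_i$,

$$j!\,f_1\cdots f_j=\mathbf E\,\pi_1\cdots\pi_j(\pi_1f_1+\dots+\pi_jf_j)^j .$$

If all $\|f_i\|_t^*\le1$, this gives the bound $\ell j^j/j!\le\ell3^j$. Rescaling proves the general case. □

**Lemma 2.7.** *$\hat J_r$ is the maximum of $\sum_t\mathcal L_t\sigma_t$ over relaxed trajectories of order $r$.*

*Proof.* By Lemma 2.6 the maximum exists. By (3) and (4) it does not exceed $\hat J_r$.

Let $\mathbf C$ be the cone of tuples $(m_t+V_t\circ F_t-V_{t-1}\circ E_t)_t$ with $m_t\in\mathbf M_t$. Its dual cone consists of the consistent families, and by Lemma 2.6 every non-zero one has positive mass. If $\gamma$ exceeds the maximum, every non-zero element of the dual cone is therefore positive at $(\gamma-\sigma_1,-\sigma_2,\dots,-\sigma_T)$. This tuple is then interior to the closure of $\mathbf C$, so it belongs to $\mathbf C$. Hence $\hat J_r\le\gamma$. □

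**2.3.2. Quadratic Invariants.** Call a random trajectory $w$ *admissible in mean square* if $\mathbf Ew[k]^2\le1$ for all $k$. For a quadratic form $P$ on $\mathbf B$, semidefinite duality gives

$$\max_w\mathbf EP(w)=\min\Bigl\{\sum\mu_k:\ \mu_k\ge0,\ \ P(z)\le\sum\mu_kz[k]^2\ \ \forall z\in\mathbf B\Bigr\}, \tag{5}$$

where $w$ ranges over such trajectories. (The maximization is strictly feasible.) The next lemma is a form of the known low rank completion argument for problems of bounded treewidth; see [9].

**Lemma 2.8.** *Let $W_t\ge0$ satisfy $F_tW_tF_t'=E_{t+1}W_{t+1}E_{t+1}'$ and $a_k'W_{t(k)}a_k\le1$. Then $W_t=S_tS_t'$, where the matrices $S_t$ have $N$ columns and*

$$F_tS_t=E_{t+1}S_{t+1},\qquad S\xi:=(S_t\xi)_t\in\mathbf K\ \text{ for }|\xi|\le1. \tag{6}$$

*Consequently $\hat J_r\le NJ_+$ for all $r$, and there are $\lambda_k\ge0$ such that*

$$\sum\lambda_k\le N(J_+-J_-),\qquad|J(z)|\le\sum\lambda_kz[k]^2\quad\forall z\in\mathbf B. \tag{7}$$

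*Proof.* Take any factors $S_t$ with $N$ columns. Since $(F_tS_t)(F_tS_t)'=(E_{t+1}S_{t+1})(E_{t+1}S_{t+1})'$, the two matrices differ by an orthogonal right factor. Absorb it into $S_{t+1}$, successively for $t=1,2,\dots$. This gives (6).

The value of the cost at the second moments $W_t$ is $\sum_iJ(Se_i)\le NJ_+$. This applies to relaxed trajectories and to trajectories admissible in mean square. Adding the multipliers given by (5) for $J$ and for $-J$ proves (7). □

## 3. Geometry of Trajectory Sets

The arguments of this section use one property of (1): the past and the future interact through at most $N$ variables.

### 3.1. Kernels of Small Off-Diagonal Rank

A *step kernel* is a function $\Gamma(s,u)$ on $[0,1)^2$ which is constant on products of the intervals of a finite partition. It has *off-diagonal rank at most $N$* if, for every $\tau$, its restrictions to $\{u<\tau<s\}$ and to $\{s<\tau<u\}$ have rank at most $N$.

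**Lemma 3.1.** *Let $\Gamma$ be a step kernel of off-diagonal rank at most $N$ which defines a contraction on $L^2(0,1)$. There is a function $\psi\ge0$ with $\iint\psi\le2N$ such that*

$$|\Gamma(s,u)|\le\sqrt{\psi(\tau,s)\psi(\tau,u)}\qquad(u<\tau<s). \tag{8}$$

*Moreover, $\iint|\Gamma|\le4N$.*

*Proof.* For fixed $\tau$ take the singular value decomposition $\Gamma(s,u)=\sum\kappa_i\alpha_i(s)\beta_i(u)$ on $u<\tau<s$. Here $\sum\kappa_i\le N$. Put

$$\psi(\tau,s)=\sum\kappa_i\alpha_i(s)^2\ \ (s>\tau),\qquad\psi(\tau,u)=\sum\kappa_i\beta_i(u)^2\ \ (u<\tau).$$

These are the diagonals of the two operator moduli of the restricted kernel, so $\psi$ is piecewise continuous. Its integral in the second variable is at most $2N$, and (8) is the Cauchy–Schwarz inequality.

Now take $\tau=(s+u)/2$, bound the geometric mean by the arithmetic mean, and change variables in each term. This gives $\iint_{u<s}|\Gamma|\le\iint\psi\le2N$. The transposed kernel accounts for $u>s$. □

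**Lemma 3.2.** *Let $\mu_k>0$, and let $b$ range over an orthonormal basis of $\mathbf B$ for the form $\sum\mu_kz[k]^2$. For each $t$, the block matrix $\bigl(\sum_bb_ib_j'\bigr)_{i\ge t\ge j}$ has rank at most $N$.*

*Proof.* The sum does not depend on the basis. Let $\mathbf B_-$ consist of the trajectories vanishing at all steps $\ge t$, and $\mathbf B_+$ of those vanishing at all steps $\le t$. These subspaces are orthogonal. By (1) their sum is $\{z:z_t=0\}$, which has codimension at most $N$. Choose a basis containing bases of $\mathbf B_-$ and $\mathbf B_+$. Only the remaining vectors contribute to the block matrix. □

### 3.2. A John Theorem for Trajectories

John's theorem approximates each $K_t$ by an ellipsoid, but these ellipsoids need not be compatible with (1). The following theorem provides compatible ones. It says that a single set of $N$ admissible trajectories generates every $K_t$ with bounded coefficients.

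**Theorem 3.3.** *There are matrices $S_t$ with $N$ columns which satisfy (6) and*

$$|S_t'f|\le\|f\|_t^*\le8N^{3/2}|S_t'f|\qquad\text{for all }t,f. \tag{9}$$

*Proof.* By John's theorem, the dual of $Y_t$ has a Euclidean norm with $\|f\|_t^*\le|f|_t\le\sqrt N\|f\|_t^*$. In view of Lemma 2.8, it suffices to find $w$, admissible in mean square, such that $\mathbf E(f'w_t)^2\ge|f|_t^2/(64N^3)$ for all $t,f$.

By the minimax theorem, it is enough to show that the maximum in (5) is at least $1/(64N^3)$ for each form

$$P(z)=\sum_i(f_i'z_{t_i})^2,\qquad\sum_i|f_i|_{t_i}^2=1 .$$

Write $f_i=\lambda_i^{1/2}h_i$ with $\|h_i\|_{t_i}^*=1$. Then $\Lambda=\sum\lambda_i\ge1/N$.

Let $\gamma$ be any number larger than the maximum. By (5) there are $\mu_k>0$ with $\sum\mu_k=\gamma$ and $P(z)\le\sum\mu_kz[k]^2$ on $\mathbf B$. With the basis of Lemma 3.2 define

$$H_{ik}=\sum_b(h_i'b_{t_i})\,b[k].$$

Then $h_i'z_{t_i}=\sum_kH_{ik}z[k]\mu_k$ on $\mathbf B$, and hence $\sum_k|H_{ik}|\mu_k\ge1$. The kernel $H$ acts as orthogonal projection onto $\mathbf B$ followed by evaluation of the $h_i$. It is therefore a contraction from $\ell^2(\mu)$ to $\ell^2(\lambda)$.

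Partition $[0,1)$ into intervals of lengths $\lambda_i/2\Lambda$ and $\mu_k/2\gamma$, arranged in the order of their time steps. Let $\Gamma=2\sqrt{\Lambda\gamma}\,H_{ik}$ on the product of the intervals of $i$ and $k$, and $\Gamma=0$ elsewhere. This is a contraction, and by Lemma 3.2 its off-diagonal rank is at most $N$. Lemma 3.1 gives

$$\Lambda\le\sum_{i,k}|H_{ik}|\lambda_i\mu_k=2\sqrt{\Lambda\gamma}\iint|\Gamma|\le8N\sqrt{\Lambda\gamma}.$$

Hence $\gamma\ge\Lambda/(64N^2)\ge1/(64N^3)$. □

### 3.3. Correction of Random Trajectories

**3.3.1. The Correction Theorem.** Suppose that each constraint is violated with a small fixed probability. On a long horizon, almost every sample may still violate many of them. Clipping the signals would destroy (1), and scaling the whole trajectory would change it too much. Nevertheless a small correction exists.

**Theorem 3.4.** *Let $R\ge1$, $0<\epsilon\le1$, and $M=\lceil700NR/\epsilon\rceil$. Let $y\in\mathbf B$ be a random trajectory with $\|y\|\le R$ and*

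$$\mathbf P(|y[k]|>1)\le M^{-7M}\quad\text{for every }k.$$

*Then there is a random trajectory $w\in\mathbf K$, a function of $y$, such that $\mathbf E|y[k]-w[k]|\le\epsilon$ for every $k$.*

**3.3.2. A Dyadic Majorant.** For $\theta\in[0,1)$ let $\mathcal D$ consist of the root interval $[\theta-1,\theta+1)$ and all intervals obtained from it by repeated halving. For $s\ne u$ let $D(s,u)$ be the smallest member of $\mathcal D$ containing both points. Functions on $[0,1)$ are extended by zero.

**Lemma 3.5.** *Let $\Gamma$ be a symmetric kernel as in Lemma 3.1, and let $0<\eta<1$. For a suitable $\theta$ there are numbers $b_D\ge0$ and a function $\Xi\ge0$ such that*

$$|\Gamma(s,u)|\le\frac{b_{D(s,u)}}{|D(s,u)|}+\Xi(s,u),\qquad\sum_{D\in\mathcal D}b_D|D|\le\frac{18N}{\eta^5},\qquad\iint\Xi\le26N\eta. \tag{10}$$

*Proof.* Call a pair *close* if $|s-u|<\eta|D(s,u)|$. A close pair is separated by the grid whose mesh is the smallest power of two exceeding $|s-u|/2\eta$. For uniformly distributed $\theta$, a given pair is therefore close with probability at most $2\eta$. Fix $\theta$ for which the integral of $|\Gamma|$ over close pairs is at most $8N\eta$.

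Let $W_D$ be the set of pairs which are not close and have $D(s,u)=D$. Let $\beta_D$ be the $L^2$ norm of $\Gamma$ on $W_D$. Averaging (8) over $\tau$ in the middle third of the segment between $s$ and $u$ gives, on $W_D$,

$$|\Gamma(s,u)|\le\frac{3}{\eta|D|}\sqrt{\Psi_D(s)\Psi_D(u)},\qquad\Psi_D(s)=\int_{\eta|D|/3\le|\tau-s|\le|D|}\psi(\tau,s)\,d\tau .$$

Hence $\beta_D|D|\le(3/\eta)\int_D\Psi_D$. A point $(\tau,s)$ occurs in these integrals for at most $1+\log_2(3/\eta)\le3/\eta$ intervals $D$. Therefore $\sum\beta_D|D|\le18N/\eta^2$.

Put $b_D=\beta_D/\eta^3$. The integral of $|\Gamma|$ over the part of $W_D$ where $|\Gamma|>b_D/|D|$ is at most $\eta^3\beta_D|D|$. Let $\Xi=|\Gamma|$ on these parts and on the close pairs, and $\Xi=0$ elsewhere. □

**3.3.3. Proof of Theorem 3.4.** The distance from $y$ to $\mathbf K$ is expressed through Lagrange multipliers. Where the multipliers have bounded density, rare violations cost little. Where they concentrate, it will be enough to test $y$ on a sparse family of functionals fixed in advance.

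Put $\eta=1/M$ and $\delta=M^{-7M}$.

*Step 1: multipliers.* The vectors which dominate $(\mathbf E|y[k]-w[k]|)_k$ for some choice of $w=w(y)\in\mathbf K$ form a convex set. By separation, it suffices to prove $\mathbf Ed(y)<\epsilon$ for each probability vector $\lambda$, where

$$d(y)=\min_{w\in\mathbf K}\sum\lambda_k|y[k]-w[k]| .$$

Solutions of the linear programs involved can be chosen as Borel functions of $y$.

By duality, $d(y)$ is the maximum of $\sum c_ky[k]-\max_{w\in\mathbf K}\sum c_kw[k]$ over $|c_k|\le\lambda_k$. Take an optimal $c$. Take $g$ of least $\ell^1$ norm such that $\sum g_kz[k]=\sum c_kz[k]$ on $\mathbf B$. Then

$$d(y)=\sum g_ky[k]-\sum|g_k|,\qquad\sum|g_k|\le1 .$$

Choose a deterministic positive probability vector $\mu$ with $3\mu_k\ge\max(\lambda_k,\mathbf E|g_k|)$. Partition $[0,1)$ into consecutive intervals of lengths $\mu_k$. Regard $z\in\mathbf B$ as the step function with values $z[k]$, and $c,g$ as the step functions with values $c_k/\mu_k$, $g_k/\mu_k$. Then $g-c$ is orthogonal to $\mathbf B$, and

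$$d(y)=\int gy-\int|g|,\qquad|c|\le3,\qquad\mathbf E|g(s)|\le3,\qquad\int|g|\le1 .$$

Let $\Pi$ be the orthogonal projection of $L^2$ onto $\mathbf B$. By Lemma 3.2, Lemmas 3.1 and 3.5 apply to its kernel. The resulting $\mathcal D,b_D,\Xi$ are deterministic.

*Step 2: a sparse family.* Let $h(D)$ be the sum of $b_A$ over all $A\in\mathcal D$ which strictly contain $D$. Let $\mathcal S$ consist of the root and of those $D$ for which $\lfloor h(D)/\eta\rfloor$ is larger than for the parent of $D$.

A point $s$ lies in at most $1+\eta^{-1}\sum_{A\ni s}b_A$ members of $\mathcal S$. If $D^*$ denotes the smallest member of $\mathcal S$ containing $D$, it follows that

$$\sum_{D\in\mathcal S}|D|\le2+18N\eta^{-6}\le M^7,\qquad\sum_{D\subsetneq A\subseteq D^*}b_A<\eta. \tag{11}$$

*Step 3: replacements.* For $D\in\mathcal S$ let $\mathcal F_D$ be the span of the functionals

$$z\mapsto\int_{u\notin D}\Pi(s,u)z(u)\,du,\qquad s\in D,$$

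on $\mathbf B$. Its dimension is at most $2N$. Fix an $\eta$-net, with at most $(3M)^{2N}$ elements, of its unit sphere in the norm dual to $\|\cdot\|$.

An element $f$ of the net has the form $\sum f_kz[k]$ with $\sum|f_k|=1$. Hence $\mathbf E\max(|f(y)|-1,0)\le R\delta$. Call $D$ *bad* if $|f(y)|>1+\eta$ for some $f$ in the net. Then

$$\mathbf P(D\text{ is bad})\le(3M)^{2N}RM\delta .$$

If $D$ is not bad, evaluation at $y$ has norm at most $(1+\eta)/(1-\eta)\le1+3\eta$ on $\mathcal F_D$. By the Hahn–Banach theorem, some $z^D\in\mathbf B$ with $\|z^D\|\le1+3\eta$ agrees with $y$ on $\mathcal F_D$. If $D$ is bad, put $z^D=y$.

In both cases $v^D=y-z^D$ belongs to $\mathbf B$, is annihilated by $\mathcal F_D$, and satisfies

$$\|v^D\|\le3R,\qquad v^D(s)=\int_D\Pi(s,u)v^D(u)\,du\quad(s\in D). \tag{12}$$

*Step 4: decomposition.* Let $L=M^{6j}$, where the deterministic index $j\in\{1,\dots,M\}$ will be chosen in Step 5. Let $\rho_D$ be the average of $|g|$ over $D$. Let $I$ range over the maximal members of $\mathcal D$ with $\rho_I>L$, and let $\Omega$ be their union.

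Then $|\Omega|\le1/L$, and $|g|\le L$ almost everywhere outside $\Omega$. The root is not one of the $I$, so $\rho_I\le2L$. Also $\rho_D\le L$ whenever $D$ strictly contains some $I$.

Define $v=v^{I^*}$ on each $I$, and $v=0$ outside $\Omega$. Since $\Pi v\in\mathbf B$,

$$d(y)=\Bigl(\int g(y-v)-\int|g|\Bigr)+\int c\,\Pi v+\int g\,(v-\Pi v).$$

The function $y-v$ equals $y$ outside $\Omega$ and $z^{I^*}$ on $I$. The first term is therefore at most

$$3\eta+RL\,\bigl|\{s:|y(s)|>1\}\bigr|+2RL\sum_{D\in\mathcal S\text{ bad}}|D| .$$

Since $N,R\le M/700$, its expectation is at most

$$3\eta+RL\delta+2R^2LM^8(3M)^{2N}\delta\le3\eta+2M^{6M+M/175+10}\delta\le4\eta .$$

The second term is at most $\|c\|_{L^2}\|v\|_{L^2}\le9RL^{-1/2}\le\eta$.

*Step 5: the third term.* For $s\in I$, (12) gives

$$v(s)-\Pi v(s)=\int_{I^*\setminus I}\Pi(s,u)v^{I^*}(u)\,du-\int_{\Omega\setminus I}\Pi(s,u)v(u)\,du .$$

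For $s\notin\Omega$ the left side equals $-\int_\Omega\Pi(s,u)v(u)\,du$. Hence the third term is at most $3R(U_1+U_2)$, where

$$U_1=\sum_I\iint_{s\in I,\ u\in I^*\setminus I}|g(s)\Pi(s,u)|,\qquad U_2=\sum_I\iint_{s\notin I,\ u\in I}|g(s)\Pi(s,u)| .$$

Let $\Theta=\iint|g(s)|\,\Xi(s,u)$, so that $\mathbf E\Theta\le78N\eta$. In $U_1$ one has $I\subsetneq D(s,u)\subseteq I^*$. Thus (10) and (11) give $U_1\le\eta+\Theta$.

In $U_2$ the interval $D=D(s,u)$ strictly contains some $I$. Consequently $\rho_D\le L$ and $|\Omega\cap D|\le\rho_D|D|/L$. By (10), the pairs with $\rho_D\le\eta^6L$ contribute at most

$$\Theta+\eta^6\sum_Db_D|D|\rho_D,$$

whose expectation is at most $(78+54)N\eta$.

The remaining pairs have $M^{6(j-1)}<\rho_D\le M^{6j}$. These ranges are disjoint for $j=1,\dots,M$, and $\mathbf E\iint|g(s)\Pi(s,u)|\le12N$. Choose $j$ for which the expected contribution of these pairs is at most $12N\eta$.

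Altogether $\mathbf E(U_1+U_2)\le223N\eta$, and

$$\mathbf Ed(y)\le5\eta+669NR\eta<700NR\eta\le\epsilon .\qquad\square$$

## 4. Proofs of the Duality Gap Bounds

In this section a relaxed trajectory is converted into a random solution of (1) which rarely violates any given constraint. Theorem 3.4 then removes the violations.

The parameters are

$$\begin{gathered}\epsilon_1=\epsilon/5,\qquad\epsilon_2=\Bigl(\frac{\epsilon_1}{4N}\Bigr)^2,\qquad R=48N^2,\qquad M=\lceil700NR/\epsilon_2\rceil,\\ l=\lceil7M\log_2M\rceil+1,\qquad m=\lceil2(N+2l)R^2/\epsilon_1^2\rceil,\qquad r(N,\epsilon)=3m.\end{gathered} \tag{13}$$

### 4.1. Randomization on a Sphere

**4.1.1. A Polynomial Kernel.** Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbf R^N\times\mathbf R$, with points $(\xi,\xi_0)$. Let $q(u)=((1+u)/2)^m$. For a second point $(\zeta,\zeta_0)$ of the sphere, the substitution $\zeta_0^2=1-|\zeta|^2$ gives

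$$q(\xi'\zeta+\xi_0\zeta_0)=q_0(\zeta)+\zeta_0q_1(\zeta).$$

Here $q_0,q_1$ are polynomials of degree at most $m$ and $m-1$, which depend on $(\xi,\xi_0)$. The number $Z=\int q(\xi'\zeta+\xi_0\zeta_0)^2d\omega$ is a constant, and $Z\ge4^{-m}$ by Jensen's inequality.

For a Borel function $h$ bounded on the unit ball, define

$$\kappa(\zeta)=Z^{-1}\bigl(q_0(\zeta)^2+(1-|\zeta|^2)q_1(\zeta)^2\bigr),\qquad\Phi h(\zeta)=\int h(\xi)\,\kappa(\zeta)\,d\omega .$$

Thus $\Phi h$ is a polynomial of degree at most $2m$. By reflection in the last coordinate, for $|\zeta|\le1$ it equals $\mathbf E_\zeta h(\xi)$, the expectation with respect to the density $Z^{-1}q(\xi'\zeta+\xi_0\zeta_0)^2$. In particular $\Phi1=1$.

**Lemma 4.1.**

*(a) If $h(\xi)$ depends only on $H\xi$ for a matrix $H$, then $\Phi h(\zeta)$ is a polynomial of degree at most $2m$ in $H\zeta$.*

*(b) For $|\zeta|\le1$ and integers $j\ge1$, $\mathbf E_\zeta|\xi-\zeta|^{2j}\le((N+2j)/m)^j$.*

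*(c) There is $\beta\in[0,1/m]$ such that $\Phi h=(1-(N+1)\beta)h+\beta\,\mathrm{tr}[h]$ for all quadratic forms $h$.*

*Proof.* Let $P$ be the orthogonal projection onto the row space of $H$. As a function on the sphere, $\Phi h$ is invariant under the orthogonal maps which fix that space pointwise. Hence $\Phi h(\zeta)=\Phi h(P\zeta)$ on the ball, and so identically. This proves (a).

Let $u=\xi'\zeta+\xi_0\zeta_0$. Under $\mathbf E_\zeta$ the variable $B=(1-u)/2$ has the beta distribution with parameters $N/2$ and $2m+N/2$. Now (b) follows from

$$|\xi-\zeta|^2\le4B,\qquad\mathbf E_\zeta B^j=\prod_{i=0}^{j-1}\frac{N/2+i}{N+2m+i}.$$

Given $u$, the component of $(\xi,\xi_0)$ orthogonal to $(\zeta,\zeta_0)$ is rotation invariant in an $N$-dimensional space. This gives (c), with $\beta=\mathbf E_\zeta(1-u^2)/N\le4\mathbf E_\zeta B/N\le1/m$. □

**4.1.2. Rounding.** Take $S_t$ from Theorem 3.3, and let $G_t$ be its Moore–Penrose inverse. By (9) the range of $S_t$ is $Y_t$, so $S_tG_tz=z$ on $Y_t$. At step $t$ use the variable $\zeta=G_tz/R$.

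**Lemma 4.2.** *For every relaxed trajectory of order $r\ge3m$ there is a random $y\in\mathbf B$ such that, for all $t$ and all locally bounded Borel functions $h$,*

$$\mathbf Eh(y_t)=(1-2^{-m})\,\mathcal L_t\bigl[\Phi(h\circ RS_t)(\zeta)\bigr]+2^{-m}\int h(RS_t\xi)\,d\omega. \tag{14}$$

*Moreover, there is a random $w\in\mathbf K$ such that $\tilde y=y/(1+\epsilon_1)$ satisfies, for all $k$,*

$$\|\tilde y\|\le R,\qquad\mathbf P(|\tilde y[k]|>1)\le M^{-7M},\qquad\mathbf E|\tilde y[k]-w[k]|\le\epsilon_2. \tag{15}$$

*Proof. Positivity.* Since $G_tS_t$ is an orthogonal projection, (9) gives $\|\zeta_i\|_t^*\le8N^{3/2}/R=1/(6\sqrt N)$. By Lemma 2.6, a polynomial $p=\sum p_\alpha\zeta^\alpha$ of degree at most $2r$ satisfies

$$|\mathcal L_tp|\le[p]:=\sum_\alpha|p_\alpha|\,(2\sqrt N)^{-\deg\zeta^\alpha}.$$

The norm $[\,\cdot\,]$ is submultiplicative, with $[\,|\zeta|^2]=1/4$ and $[\xi'\zeta]\le1/2$. The binomial formula gives

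$$[q_1]\le2^{-m}\bigl(3/2+\sqrt5/2\bigr)^m\le2^{m/2}.$$

The polynomial $1-u+u^{2m}$ is non-negative on $\mathbf R$, so it is a sum of squares. Hence $\kappa+Z^{-1}|\zeta|^{4m}q_1^2$ is a sum of squares of degree at most $6m$, and

$$\mathcal L_t\kappa\ge-4^m\cdot4^{-2m}\cdot2^m=-2^{-m}.$$

Therefore $(1-2^{-m})\mathcal L_t\kappa+2^{-m}$ is a probability density with respect to $\omega$. Let $\nu_t$ be the corresponding law of $RS_t\xi$. The right side of (14) is $\int h\,d\nu_t$.

*Compatibility.* Let $H=RF_tS_t=RE_{t+1}S_{t+1}$, and let $h$ be a bounded function of the state. By Lemma 4.1(a), $\Phi(h\circ H)(\zeta)=p(H\zeta)$ for a polynomial $p$ of degree at most $2m$.

At step $t$ one has $H\zeta=F_tz$ on $Y_t$. At step $t+1$ one has $H\zeta=E_{t+1}z$ on $Y_{t+1}$. By (4) and Lemma 2.6, the image of $\nu_t$ under $F_t$ equals the image of $\nu_{t+1}$ under $E_{t+1}$.

Sampling each $y_{t+1}$ from $\nu_{t+1}$ conditioned on $E_{t+1}y_{t+1}=F_ty_t$ now gives a random $y\in\mathbf B$ satisfying (14). By (6), $\|y\|\le R$.

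*Violations.* Fix $k$, let $t=t(k)$, and let $h$ be the indicator of $\{|a_k'z|>1+\epsilon_1\}$. If $R|S_t'a_k|\le1$ then $h(y_t)=0$.

Otherwise, by Lemma 4.1(a), $\Phi(h\circ RS_t)(\zeta)=p(Ra_k'S_t\zeta)$ for a univariate polynomial $p$ of degree at most $2m$. Every $u\in[-1,1]$ has the form $Ra_k'S_t\zeta$ with $|\zeta|\le1$. For such $\zeta$, a violation requires $|\xi-\zeta|>\epsilon_1/R$. Lemma 4.1(b) and (13) then give

$$p(u)\le\Bigl(\frac{(N+2l)R^2}{m\epsilon_1^2}\Bigr)^l\le2^{-l},\qquad|u|\le1 .$$

By the Markov–Lukács theorem, $2^{-l}-p=s_0+(1-u^2)s_1$, with sums of squares of degree at most $2m$ and $2m-2$. Hence $\mathcal L_t\,p(a_k'z)\le2^{-l}$, and (14) yields

$$\mathbf Eh(y_t)\le2^{-l}+2^{-m}\le M^{-7M}.$$

It remains to apply Theorem 3.4 to $\tilde y$, with accuracy $\epsilon_2$. □

### 4.2. Upper Bounds

**4.2.1. Proof of Theorem 2.3.** Let $\Delta=J_+-J_-$. Apply Lemma 4.2 to a relaxed trajectory with value $\hat J_r$. By (14) and Lemma 4.1(c),

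$$\mathbf EJ(y)=c_1\hat J_r+c_2R^2\sum_{i=1}^NJ(Se_i),\qquad1-\frac{N+2}m\le c_1\le1,\quad0\le c_2\le\frac2m .$$

Here $J(Se_i)\ge-\Delta$, and $0\le\hat J_r\le N\Delta$ by Lemma 2.8. Hence

$$\mathbf EJ(y)\ge\hat J_r-3NR^2\Delta/m\ge\hat J_r-\epsilon_1\Delta .$$

Since $(R+1)^2M^{-7M}\le\epsilon_2$, (15) implies

$$\mathbf E(\tilde y[k]-w[k])^2\le3\epsilon_2,\qquad\mathbf E(\tilde y[k]+w[k])^2\le5 .$$

The difference $J(\tilde y)-J(w)$ is the symmetric bilinear form of $J$ evaluated at $\tilde y-w$ and $\tilde y+w$. By (7) and the Cauchy–Schwarz inequality,

$$\mathbf EJ(\tilde y)\le\mathbf EJ(w)+N\Delta\sqrt{15\epsilon_2}\le J_++\epsilon_1\Delta .$$

Because $\epsilon_1\le1/10$ and $J_+\le\Delta$, it follows that

$$\hat J_r\le(1+\epsilon_1)^2(J_++\epsilon_1\Delta)+\epsilon_1\Delta\le J_++5\epsilon_1\Delta .\qquad\square$$

**4.2.2. Proof of Theorem 2.4.** The case $\sum L_t=0$ is trivial. Extend each $g_t$ to $Y_t$ with the same Lipschitz constant.

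By Auerbach's lemma there are at most $N$ forms $f_{ti}$ with $\|f_{ti}\|_t^*=1$ and $\|z\|_t\le\sum_i|f_{ti}'z|$ on $Y_t$. Add them to (2) as redundant constraints.

By the minimax theorem, the infimum of $\sum\gamma_t$ equals the maximum of $\sum\int g_t\,d\pi_t$ over probability measures $\pi_t$ on $K_t$ whose integrals satisfy (4) with $r=3m$. Optimal measures define a relaxed trajectory, to which Lemma 4.2 applies.

For $z\in K_t$ one has $|\zeta|\le1$ and $\|RS_t\xi-z\|_t\le R|\xi-\zeta|$. So (14) and Lemma 4.1(b) give

$$\int g_t\,d\pi_t-\mathbf Eg_t(y_t)\le L_t\Bigl(R\sqrt{(N+2)/m}+2^{-m}(R+1)\Bigr)\le\epsilon_1L_t .$$

By (15), $\mathbf E\|\tilde y_t-w_t\|_t\le N\epsilon_2\le\epsilon_1$. Consequently $\mathbf E\|y_t-\tilde y_t\|_t=\epsilon_1\mathbf E\|\tilde y_t\|_t\le2\epsilon_1$.

The infimum is therefore at most $\mathbf E\sum g_t(w_t)+4\epsilon_1\sum L_t$. Since $w\in\mathbf K$ and $4\epsilon_1<\epsilon$, the required $V_t$ exist. □

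**4.2.3. Proof of Corollary 2.5.** Consider the cone of polynomials $p+V\circ F-V\circ E$ with $p\in\mathbf M$ and $\deg V\le2r$. By Lemma 2.6 with $T=1$, each non-zero $\mathcal L$ in its dual cone has $\mathcal L1>0$.

After normalization, $\mathcal L_t=\mathcal L$ is a relaxed trajectory for every horizon. Theorem 2.3 gives $T\mathcal L\sigma\le J_++\epsilon(J_+-J_-)$. Letting $T\to\infty$ yields $\mathcal L(\gamma-\sigma)>0$. As in Lemma 2.7, it follows that $\gamma-\sigma$ belongs to the cone. □

### 4.3. Limits of the Relaxations

**4.3.1. Lower Bounds.** Part (a) of the next theorem shows that the degree in Theorem 2.3 must be at least of order $N$. It also shows that the factor $N$ of Lemma 2.8 is sharp for quadratic invariants. It builds on the example in [10, Theorem 4.8]; compare [1]. Part (b) shows that $J_+-J_-$ cannot be replaced by $J_+$.

**Theorem 4.3.** *Let $N\ge2$, $r\ge1$ and $\eta>0$.*

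*(a) There is a system with a non-negative cost for which $J_+\le1+\eta$, $\hat J_1\ge N$ and $\hat J_r\ge N/(4r)$.*

*(b) There is a system with an indefinite cost for which $J_+\le1+\eta$ and $\hat J_r\ge N-1-\eta$.*

*Proof.* In $\mathbf R^d$ choose unit vectors $a_1,\dots,a_T$ such that $|x|^2\le(1+\eta/2)\max_t(a_t'x)^2$ for all $x$.

(a) Take $d=N$, a constant state $z_t=x$, the constraint $|a_t'x|\le1$ at step $t$, and $\sigma_t=|x|^2/T$. Then $J_+\le1+\eta$.

Start with a centered Gaussian vector of covariance $s^2I$. At step $t$ replace its component along $a_t$ by an independent variable distributed according to the Gauss quadrature with $r+1$ nodes. This preserves all moments of order at most $2r$.

The nodes are $s$ times the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $1,\sqrt2,\dots,\sqrt r$. They are bounded by $2s\sqrt r$, and equal $\pm s$ when $r=1$. Thus $s^2=1/(4r)$, or $s=1$ when $r=1$, gives a relaxed trajectory with value $Ns^2$.

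(b) Take $d=N-1$ and $z_t=(x,v_t)$, with a constant state $x$ and the constraints $|v_t|\le1$, $|x_i|\le A$. Let

$$\sigma_t=|x|^2/T-\kappa(v_t-a_t'x)^2 .$$

With $u=\max_t|a_t'x|$, one has $J\le(1+\eta/2)u^2-\kappa\max(u-1,0)^2$. Fix $\kappa$ so large that $J_+\le1+\eta$ for all $A$.

Let $\pi_t$ be the law of a uniformly random sign vector in an orthonormal basis containing $a_t$. These laws have the same moments of order at most two. Put $\theta=A^{-5/2}$. In the variable $x/A$, all moments of $\theta^{-1}(1-\theta)(\pi_1-\pi_t)$ of order at most $2r$ are $O(A^{-1/2})$.

The moment vector of the uniform law on a cube is interior to the set of moment vectors of laws on that cube. Hence, for large $A$, there are laws $\rho_t$ on $[-A,A]^d$ such that the moments of $(1-\theta)\pi_t+\theta\rho_t$ of order at most $2r$ do not depend on $t$.

Set $v_t=a_t'x$ on the first component of this mixture and $v_t=0$ on the second. The resulting relaxed trajectory has value at least $(1-\theta)d-\theta\kappa TdA^2$, which tends to $d$ as $A\to\infty$. □

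**4.3.2. Discussion.** For fixed accuracy, the worst-case degree needed in Theorem 2.3 lies between constant multiples of $N$ and $N^9\log 2N$. No attempt has been made to optimize the upper exponent.

Symmetry of the constraints is used in both theorems of Section 3, and nothing is claimed for non-symmetric constraints. The results also do not cover the quasi-linear models of [10] in which binary signals are subject to linear equations. For those models feasibility is NP-hard already when $N=2$: the conditions $x_{t+1}=x_t+b_tv_t$, $v_t=\pm1$, with zero initial and final states, encode the partition problem.
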